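\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}

\title{A neuron with delayed feedback can keep a long memory under weak noise once its feedback lines outnumber its threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a class of excitatory spiking neurons which need $m\ge2$ input impulses per spike and cannot be triggered through one feedback line alone. The neuron is stimulated with a weak Poisson stream. Its output returns through $K$ lines, which have delays at most $\Delta$ and lose impulses with a small positive probability. The noise level does not depend on $\Delta$. It is proven that if $K\le m$, then for any delays the initial activity dies out in time $O(\Delta\ln\Delta)$, and a neuron with finite internal memory forgets its initial state in that time. If $K>m$, then for suitable delays on a time grid the neuron corrects its own errors and retains periodic spike patterns for a time $\exp(c\Delta^{1/(K-1)})$. For $m=2$, $K=3$ this is $\exp(c\sqrt\Delta)$, and when losses are the only noise, no delays on the grid give a higher power of $\Delta$. For neurons which two lines cannot trigger, a larger fixed number of lines gives long memory without fine tuning of the delays.
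\end{abstract}

\section{Introduction}

A neuron which is reset by every spike and stimulated with a Poisson stream produces independent interspike intervals (ISIs). Recorded spike trains are often not of this kind \cite{RN}, and delayed feedback is one possible source of their memory. It was proven for the binding neuron in \cite{VK}, and for wide classes of excitatory and inhibitory neurons in \cite{V15,V18}, that one feedback line prevents the ISI sequence from being a Markov chain of any order.

These results show that feedback creates memory, but they do not say how long it lasts. They concern the stationary regime, which is supposed to set in after the initial state has been forgotten, and the dependence exhibited in \cite{V15} ties together spikes which are one delay apart. We ask whether a fixed number of feedback lines, at a fixed level of noise, can make a neuron remember for a time incomparably longer than the delays.

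The idea that a neuron might store information in its own feedback is old, see e.g. \cite{Seung}. A neuron with a long feedback loop can sustain many different periodic spike patterns \cite{FLMM}, and regenerative memories of this type have been built in optoelectronics \cite{Romeira}. Noise, however, causes transitions between such patterns \cite{FMM}. Very long lifetimes under noise are known for networks in which the number of neurons grows, e.g. \cite{LM}. It is also known that long delays can act as spatial dimensions \cite{AGLM,YG}, and that one element with delayed feedback can imitate a network or a circuit \cite{Appeltant,Cai,Magen}. We are not aware of an earlier proof that a noisy spiking neuron with a bounded number of feedback lines can remember for longer than any power of the delay.

In this paper we prove that it can, and find the exact number of lines required at weak noise. As in \cite{V15}, the neuron is specified only by a list of conditions. If it needs $m$ impulses per spike, then $m$ lossy lines never sustain its activity, whereas $m+1$ lines with suitable delays turn it into an error-correcting memory. The mechanism is Toom's majority automaton \cite{Toom}, which the delays lay out along the time axis. Our estimates of the lifetime depend on the integer relations between the delays.

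\section{Definitions and assumptions}

\subsection{Neuron without feedback}\label{neuron}

All input impulses are excitatory and identical, and several of them may arrive at the same moment. The neuron is characterized by an integer threshold $m\ge2$ and by positive times $\tau$, $\sigma$, $r$, for which the following holds.
\begin{itemize}
\item Cond0: Whether the neuron fires at time $t$ is determined by the impulses received up to and including $t$.
\item Cond1: After time $0$ the neuron receives a Poisson stream of intensity $\lambda\ge0$.
\item Cond2: It can fire at $t$ only if it receives an impulse at $t$, and at least $m$ impulses have been received in $[t-\tau,t]$ later than its previous spike.
\item Cond3: Any two spikes are more than $r$ apart.
\item Cond4: If it receives $m$ impulses in $[t',t]$, where $0\le t-t'\le\sigma$, then it fires somewhere in $[t'-r,t]$.
\end{itemize}
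By Cond3, a closed interval of length $\tau$ contains at most $\kappa=\lceil\tau/r\rceil$ spikes. We assume throughout that
\begin{equation}\label{kappa}
\kappa<m,
\end{equation}
so that one delayed copy of the output cannot trigger the neuron by itself. One more condition, that of finite internal memory, is used only in Theorem~\ref{few}(b).
\begin{itemize}
\item Cond5: There is $\tau_0\ge\tau$ such that after a pause longer than $\tau_0$ in its input, the neuron responds as if it had received nothing before.
\end{itemize}

Here are two examples. In both, impulses arriving in $(t,t+r]$ after a spike at $t$ are ignored. The binding neuron stores each impulse for a time $\tau$, and fires and is cleared as soon as $m$ impulses are stored. It satisfies Cond0--Cond5 with $\sigma=\tau$ and $\tau_0=\max(\tau,r)$. The leaky integrate-and-fire (LIF) neuron with impulse height $h$, relaxation time $\tau_{\rm lk}$, reset to zero and firing level $V_0\in((m-1)h,mh)$ satisfies Cond0--Cond4 with
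$$
\tau=\tau_{\rm lk}\ln\frac{V_0}{V_0-(m-1)h},\qquad \sigma=\tau_{\rm lk}\ln\frac{mh}{V_0}.
$$
Indeed, excitation older than $\tau$ contributes less than $V_0-(m-1)h$, and $m$ impulses not older than $\sigma$ contribute at least $V_0$. Inequality (\ref{kappa}) holds, for instance, for $V_0=19.5h$, $\tau_{\rm lk}=10$~ms, $r=2$~ms.

\subsection{Action of the feedback lines}\label{lines}

The neuron has $K$ feedback lines with the following properties.
\begin{itemize}
\item Prop1: Each spike sends one impulse into every line. Line $i$ has delay $\Delta_i>0$, and $\Delta=\max_i\Delta_i$.
\item Prop2: At the end of a line an impulse is lost with probability $q\in[0,1)$, independently of everything that happened before. Otherwise the neuron receives it.
\item Prop3: A line can convey many impulses at once.
\end{itemize}
Prop3 differs from \cite{V15}, where the line holds one impulse. By \emph{noise} we mean the Poisson stream together with the losses.

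An \emph{initial state} is prepared as follows. At times $t\le0$ the whole input of the neuron is an arbitrary finite sequence of impulses. The spikes it fires enter the lines, and Prop2 applies to the impulses which reach the ends of the lines after time $0$.

\begin{definition}
The forgetting time $T_f$ is the infimum of those $T\ge0$ for which, for any two initial states, the probabilities of any event concerning the output on $(T,\infty)$ differ by at most $1/2$.
\end{definition}

\subsection{Statement of results}

\begin{theorem}\label{few}
Let $K\le m$ and $q>0$. There are $C,\lambda_0>0$, depending only on $q$ and on the parameters of the neuron, such that the following holds for arbitrary delays.
\begin{itemize}
\item[(a)] For every $\lambda$, every initial state and every $t>0$, the probability of a spike in $[t,t+r]$ is at most
$$
C\lambda r+C(1+\Delta/r)\,e^{-qt/(\Delta+\tau)}.
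$$
\item[(b)] If Cond5 holds and $\lambda\le\lambda_0$, then $T_f\le C(\Delta+r)\ln(2+\Delta/r)$.
\end{itemize}
\end{theorem}

For the other results fix any $\delta\ge2(\tau+r)$. We call $W_k=((k-1)\delta,k\delta]$ the $k$-th \emph{slot} and denote its midpoint by $t_k$. Delays measured in slots will be called lags.

\begin{definition}\label{resol}
Let $B\ge3$ and $\rho\ge0$ be integers. Integer lags $a_1,\dots,a_B>\rho$ have resolution $L>0$ at radius $\rho$ if there are real $\alpha_1,\dots,\alpha_B$ with zero sum such that
\begin{equation}\label{res}
\alpha_s(a_i+b)\in[1,3]+L\Z\quad\text{for all } s\ne i \text{ and all integers } |b|\le\rho.
\end{equation}
If the radius is not mentioned, it is $2$.
\end{definition}

We show in Lemma~\ref{lags} that most lags of size $n$ have resolution of order $n^{1/B}$, and that for integers $M\ge16B$, $N\ge4B^2$ the lags
\begin{equation}\label{explicit}
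a_B=MN^{B-1},\qquad a_i=a_B+MN^{i-1},\quad i=1,\dots,B-1,
\end{equation}
have resolution $2N$.

Suppose that $\Delta_i=a_i\delta$. A \emph{pattern} is a sequence $y\in\{0,1\}^\Z$ with $y_{k-a_i}=y_k$ for all $k,i$. The two constant sequences are always patterns. For the lags (\ref{explicit}), any word of $M$ bits, repeated periodically, is a pattern. To \emph{load} $y$, we give the neuron $m$ simultaneous impulses at each $t_k$ with $y_k=1$ and $-\max_i a_i\le k\le0$. By Cond2 and Cond4 it fires exactly at these moments. Slot $k$ is \emph{right} if its set of spikes is $\{t_k\}$ when $y_k=1$, and is empty when $y_k=0$. Otherwise it is \emph{wrong}.

\begin{theorem}\label{many}
Let $K>m$ and $0<\varepsilon<1$. There are $\lambda_0,q_0>0$, depending only on $\varepsilon,K,\delta,r$, such that the following holds for $\lambda\le\lambda_0$, $q\le q_0$. Let $\Delta_i=a_i\delta$, where $a_1,\dots,a_K$ have resolution $L$, and let any pattern be loaded. Then for every $k\ge1$:
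\begin{itemize}
\item[(a)] slot $k$ is wrong with probability at most $\varepsilon+k\varepsilon^L$;
\item[(b)] if the noise is switched off at time $k\delta$, then with probability at least $1-(k+1)\varepsilon^L$ all sufficiently late slots are right.
\end{itemize}
\end{theorem}

Part (b) means that the whole pattern can still be recovered from the state at time $k\delta$. For example, by (\ref{explicit}), a neuron of threshold $2$ with three lines keeps $M\ge48$ bits for $k\ge2$ slots, with probability at least $0.99$, using delays of only $O(M\ln^2k)$ slots.

\begin{corollary}\label{cor}
Let $K>m$. There are $c,\lambda_0,q_0>0$ such that for $\lambda\le\lambda_0$, $q\le q_0$, every $\eta\in(0,1)$ and all sufficiently large $n$:
\begin{itemize}
\item[(a)] some delays $\Delta_i\le2n\delta$ give $T_f\ge\delta\exp(cn^{1/(K-1)})$;
\item[(b)] all but a fraction at most $\eta$ of the choices $\Delta_i=a_i\delta$ with integers $n<a_i\le2n$ give $T_f\ge\delta\exp(c(\eta n)^{1/K})$.
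\end{itemize}
\end{corollary}

Thus, take a neuron which also satisfies Cond5, and fix $K$, then a small $q>0$, then a small $\lambda>0$. The longest forgetting time attainable with delays up to $\Delta$ is $O(\Delta\ln\Delta)$ if $K\le m$, and exceeds every power of $\Delta$ if $K>m$.

In Theorem~\ref{many} the delays are exact multiples of $\delta$. With more lines this tuning becomes unnecessary, and one bit is stored in the firing rate.

\begin{theorem}\label{untuned}
Let $2\kappa<m$, let $K=2B$ with $B\ge(m-1)\lceil2r/\sigma\rceil+2$, and let $0<\varepsilon<1$. There are $\lambda_0,q_0>0$, depending only on $\varepsilon,K,\delta,r$, such that the following holds for $\lambda\le\lambda_0$, $q\le q_0$. Let $a_1,\dots,a_B$ have resolution $L$, and let the delays be any real numbers with
$$
a_i\delta\le\Delta_i<(a_i+1)\delta,\qquad r\le\Delta_{B+i}-\Delta_i\le2r,\qquad i=1,\dots,B.
$$
There are two initial states such that, for each $k\ge1$, each of the following statements holds with probability at least $1-\varepsilon-k\varepsilon^L$. Started from the first state, the neuron does not fire in $W_k$. Started from the second, it fires in $[t-3r,t]$ for every $t\in W_k$.
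\end{theorem}

Finally, the exponent $1/2$ obtained for three lines is the best possible on the grid, at least when losses are the only noise.

\begin{theorem}\label{sharp}
Let $m=2$, $K=3$, $\lambda=0$. There is $q_0>0$, depending only on $\delta,r$, such that the following holds for $0<q\le q_0$. Let $\Delta_i=a_i\delta$ with arbitrary positive integers $a_i\le n$, and put
$$
\ell=\min\{|u_1|+|u_2|+|u_3|:\ u\in\Z^3\setminus\{0\},\ u_1a_1+u_2a_2+u_3a_3=0\}.
$$
\begin{itemize}
\item[(a)] If $y\equiv1$ is loaded and $1\le k\le4^{\ell/8-1}$, then the neuron fires at $t_k$ with probability at least $1/2$.
\item[(b)] Whatever pattern is loaded, with probability at least $1/2$ the neuron never fires after slot $n\lceil q^{-2\ell}\ln(2n)\rceil$.
\item[(c)] One always has $\ell\le3\sqrt{3n}$.
\end{itemize}
\end{theorem}

\subsection{Proof outline}

A spike consumes at least $m$ impulses and produces $K$. If $K\le m$, we can therefore regard impulses as carrying tokens which are passed on but never copied. Every token is soon lost. For small $\lambda$ tokens rarely meet, so that chains of influence are short. This gives Theorem~\ref{few} by a coupling in the spirit of disagreement percolation \cite{BM}.

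If $K>m$, the neuron tolerates one wrong line: $K-1$ lines are enough to trigger it, and one is not. For $K=3$ and the lags (\ref{explicit}), write a slot number as $k=j+M(x+Ny+N^2g)$. The three lines then read the sites $(x,y)$, $(x-1,y)$, $(x,y-1)$ of generation $g-1$, and the neuron takes their majority. This is Toom's rule on a twisted $N\times N$ torus. Stability of that rule was proven in \cite{Toom}, and its lifetime on a finite torus was studied in \cite{GR,BS,Gacs}; see also \cite{SST}.

Our situation differs in two ways. Noise creates spikes off the grid, which couple neighboring slots, and general lags provide neither coordinates nor generations. We therefore carry out Toom's argument directly on the time axis. His linear functionals are replaced by the phases $\alpha_sk$ modulo $L$ from Definition~\ref{resol}. Errors remain rare until a cluster of them winds around one of these phases, and this requires a number of noise events proportional to $L$.

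\section{The proof}

\subsection{Forgetting for $K\le m$}

Here we prove Theorem~\ref{few}. Give a \emph{token} to every Poisson impulse, to every impulse which is in a line at time $0$, and to each of the last $m$ impulses received by time $0$ (to all of them, if there are fewer). Tokens of the last two kinds are called \emph{initial}; there are at most $K(\Delta/r+1)+m$ of them. The birth time of a token of the second kind is the time when its impulse entered the line. For the other tokens it is the time of reception.

Order simultaneous impulses by the numbers of their lines, counting the Poisson stream as line $0$; up to time $0$ any order will do. When the neuron fires at $t>0$, the last $m$ impulses received lie in $[t-\tau,t]$ and after the previous spike, by Cond2. Since $K\le m$, we may hand the token of the $i$-th of them to the impulse entering line $i$. In this way every impulse received after time $0$ carries a token, and no token is duplicated.

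Attach to the tokens independent variables $H\ge1$ with $\Prob(H>j)=(1-q)^j$. Let an impulse be lost when its token completes its $H$-th passage through a line. The geometric distribution has no memory, so this realizes Prop2. A token waits at most $\tau$ before each passage. Hence a token born at $s$ can be received only at times belonging to
\begin{equation}\label{recept}
s+\Big\{\sum_i u_i\Delta_i:\ u_i\in\Z_{\ge0},\ \sum_i u_i<H\Big\}+[0,(H-1)\tau].
\end{equation}
This is a union of at most $H^K$ intervals.

A spike in $[t,t+r]$ requires a token to be received there. The expected number of Poisson tokens whose set (\ref{recept}) meets $[t,t+r]$ is at most $\lambda\Ex[H^K(H\tau+r)]$. An initial token can be received there only if $(H-1)(\Delta+\tau)\ge t$, which has probability at most $e^{-qt/(\Delta+\tau)}$. This proves (a).

To prove (b), run the system from two initial states with the same Poisson stream and the same values of $H$ for the Poisson tokens. Define the \emph{territory} of a token by replacing $[0,(H-1)\tau]$ in (\ref{recept}) with $[0,H\tau_0]$. It depends only on $s$ and $H$, lies in $[s,s+H(\Delta+\tau_0)]$, and contains $[t,t+\tau_0]$ whenever the token is received at $t$ in either run. Pool the initial tokens of both runs, and add a fictitious initial token born at time $0$. Their total number $n_0$ is $O(1+\Delta/r)$. Call a token \emph{dirty} if it is joined to an initial one by a finite chain of tokens in which consecutive territories intersect. Call it \emph{clean} otherwise.

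In either run, split the impulses received after time $0$ into bursts, cutting at every pause longer than $\tau_0$. Within a burst, the tokens are all clean or all dirty. A clean token is not received in $[0,\tau_0]$, because this interval belongs to the fictitious territory. So every clean burst follows a pause longer than $\tau_0$, and by Cond5 its spikes are determined by the burst alone. Since $\tau\le\tau_0$, spikes of clean bursts pass on only clean tokens, and spikes of dirty bursts only dirty ones. By induction in time, the clean bursts and their spikes are those of a system which has no input up to time $0$ and afterwards gets only the clean Poisson impulses. Therefore the two outputs can differ after time $0$ only inside dirty territories.

Suppose a dirty territory contains a point later than $T$. Then there is a chain of one initial token and $j\ge0$ distinct Poisson tokens, with values $H_0,\dots,H_j$, such that
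$$
(\Delta+\tau_0)(H_0+\dots+H_j)>T.
$$
Given a token with value $H$, the birth times for which a token with value $H'$ has an intersecting territory form a set of measure at most
$$
(HH')^K(H+H')\tau_0\le2\tau_0(HH')^{K+1}.
$$
Put $\mu=\Ex[H^{2m+2}e^{qH/2}]$, which is finite since $(1-q)e^{q/2}<1$. By the multivariate Mecke formula \cite[Ch.~4]{LP}, the expected sum of $e^{q(H_0+\dots+H_j)/2}$ over all chains with $j$ Poisson tokens is at most $n_0(2\lambda\tau_0)^j\mu^{j+1}$. Take $\lambda_0=1/(4\tau_0\mu)$, sum over $j$ and use Markov's inequality. The outputs differ on $(T,\infty)$ with probability at most
$$
2n_0\mu\exp\Big(-\frac{qT}{2(\Delta+\tau_0)}\Big),
$$
which proves (b).\qed

\subsection{Structure of the set of errors}

Fix lags $a_1,\dots,a_B$ with resolution $L$ at radius $\rho$. Let $E$ and $F$ be random subsets of $\{1,2,\dots\}$, whose elements are called wrong and faulty, respectively. Consider two assumptions.
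\begin{itemize}
\item[(E1)] If $k\in E\setminus F$, then $E$ meets $[k-a_i-\rho,k-a_i+\rho]$ for at least two indices $i$.
\item[(E2)] $\Prob(S\subset F)\le\varphi^{|S|}$ for every finite set $S$.
\end{itemize}

\begin{lemma}\label{main}
For every $\varepsilon\in(0,1)$ there is $\varphi>0$, depending only on $\varepsilon,B,\rho$, such that (E1) and (E2) imply $\Prob(k\in E)\le\varepsilon+k\varepsilon^L$ for all $k\ge1$. If in addition $F\subset[1,k]$, then $E$ is infinite with probability at most $k\varepsilon^L$.
\end{lemma}

To prove this we make $E$ into a graph. For each $v\in E\setminus F$ choose two different indices as in (E1). For each chosen index $i$ draw one edge from $v$ to an element $v-d\in E$, where $d=a_i+b$, $|b|\le\rho$. Give this edge a weight $w\in\R^B$ as follows. For $s\ne i$ choose $w_s\in[1,3]$ congruent to $\alpha_sd$ modulo $L$, which is possible by (\ref{res}), and put $w_i=-\sum_{s\ne i}w_s$. Then
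\begin{equation}\label{weights}
\sum_sw_s=0,\qquad w_s\equiv\alpha_sd\pmod L\ \text{ for all }s,\qquad\Big|\sum_{s\in S}w_s\Big|\le3B
\end{equation}
for every set $S$ of indices. Moreover, for each $s$ at least one of the two edges drawn from $v$ has $w_s\ge1$.

Let $G_k$ be the part of this graph on $E\cap[1,k]$. A \emph{potential} on $G_k$ assigns to each vertex $v$ a vector $x(v)\in\R^B$ with $\sum_sx_s(v)=0$, so that $x(v-d)-x(v)=w$ on every edge. Put $D=6B+2$. The next lemma is a version of Toom's contour lemma, compare the explanation trees of \cite{BS,Gacs}.

\begin{lemma}\label{tree}
Let $x$ be a potential on $G_k$, and let $v_1,\dots,v_B$ be vertices, not necessarily distinct, of one connected component of $G_k$. Then they lie in a connected subgraph with $e$ edges and $f$ faulty vertices such that
\begin{equation}\label{span}
\sum_sx_s(v_s)+e\le D(f-1).
\end{equation}
\end{lemma}

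\begin{proof}
We use induction on $k$; the graph $G_0$ is empty. If the component does not contain $k$, it is a component of $G_{k-1}$. If it contains $k$ and $k$ is faulty, it consists of $k$ alone, and (\ref{span}) holds with $e=0$, $f=1$.

It remains to treat the case when the component contains $k\notin F$. For every $s$ with $v_s=k$, choose an edge from $k$ with $w_s\ge1$ and let $v_s'$ be its other end. For the other $s$ put $v_s'=v_s$. If $j$ vertices were replaced, then
\begin{equation}\label{gain}
\sum_sx_s(v_s')\ge\sum_sx_s(v_s)+j.
\end{equation}
If all $v_s'$ lie in one component of $G_{k-1}$, apply the induction hypothesis to them and add the chosen edges. There are at most $j$ of these, so (\ref{span}) follows from (\ref{gain}).

Otherwise the $v_s'$ are divided between two components of $G_{k-1}$, which contain the ends $p_1$ and $p_2$ of the two edges from $k$. Let $S_1,S_2$ be the corresponding nonempty sets of indices $s$. Apply the induction hypothesis in the first component, taking as the $s$-th vertex $v_s'$ for $s\in S_1$ and $p_1$ for $s\in S_2$. In the second component take $v_s'$ for $s\in S_2$ and $p_2$ for $s\in S_1$. Adding the two inequalities, we get
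$$
\sum_sx_s(v_s')+\sum_{s\in S_2}x_s(p_1)+\sum_{s\in S_1}x_s(p_2)+e_1+e_2\le D(f_1+f_2-2).
$$
By (\ref{weights}), the second and third sums together are at least $\sum_sx_s(k)-6B=-6B$. The two subgraphs are disjoint and contain $p_1$ and $p_2$. Joining them by the two edges from $k$ gives a connected subgraph with $e=e_1+e_2+2$ and $f=f_1+f_2$. Since $D=6B+2$, it satisfies (\ref{span}).
\end{proof}

Call a connected subgraph with $f\ge1$ faulty vertices and at most $Df$ edges a \emph{witness of order} $f$.

\begin{lemma}\label{wind}
If $G_k$ has a potential, then each of its vertices lies in a witness. If it has none, then it contains a witness of order at least $L/D$.
\end{lemma}

\begin{proof}
The first statement is Lemma~\ref{tree} with $v_1=\dots=v_B$.

For the second, let $j\le k$ be the first index for which $G_j$ has no potential, and let $x$ be a potential on $G_{j-1}$. Then $j\in E\setminus F$. Let its two edges have ends $p_1,p_2$ and weights $w^1,w^2$, and put
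$$
z=(x(p_1)-w^1)-(x(p_2)-w^2).
$$
We have $z\ne0$, for otherwise $x$ would extend to $j$. Also, $p_1$ and $p_2$ lie in one component of $G_{j-1}$, for otherwise we could subtract $z$ from $x$ on the component of $p_1$ and then extend it.

By (\ref{weights}), the number $x_s(v)+\alpha_sv$ has a constant value $c_s$ modulo $L$ on this component. Hence both $x_s(p_1)-w_s^1$ and $x_s(p_2)-w_s^2$ are congruent to $c_s-\alpha_sj$, and $z_s\in L\Z$ for all $s$. The coordinates of $z$ sum to zero, so $z_s\ge L$ for some $s$. For this $s$ we have $x_s(p_1)-x_s(p_2)\ge L-6B$.

Apply Lemma~\ref{tree} in $G_{j-1}$ with $v_s=p_1$ and all the other vertices equal to $p_2$. The sum in (\ref{span}) equals $x_s(p_1)-x_s(p_2)$. Therefore $L+e\le Df$, which gives the required witness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{main}]
Suppose a given integer $v$ lies in a witness of order $f$. All vertices of the witness can be visited by a walk from $v$ of exactly $2Df$ steps, each equal to $0$ or to some $\pm(a_i+b)$. There are at most $Q=2B(2\rho+1)+1$ choices per step. The faulty vertices occupy a subset of the $2Df+1$ positions of the walk. So their set belongs to a deterministic list of at most $Q^{2Df}2^{2Df+1}\le A^f$ sets of size $f$, where $A=(2Q)^{2D+1}$. By (E2), $v$ lies in a witness of order $f$ with probability at most $(A\varphi)^f$.

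Take $\varphi=\varepsilon^D/(2A)$. For every integer $f_0\ge1$, the probability that $v$ lies in a witness of order at least $f_0$ is then at most $\varepsilon^{Df_0}$. Let $Z_k$ be the event that some witness of order at least $L/D$ meets $[1,k]$. We get $\Prob(Z_k)\le k\varepsilon^L$. If $k\in E$, then by Lemma~\ref{wind} either $k$ lies in a witness or $Z_k$ occurs. This proves the first statement.

If $F\subset[1,k]$, then every witness meets $[1,k]$. Outside $Z_k$ all witnesses thus have order less than $L/D$, and hence fewer than $L$ edges. By Lemma~\ref{wind} all $G_j$ then have potentials, and every element of $E$ lies in a witness. So no element of $E$ exceeds $k+L(\max_ia_i+\rho)$.
\end{proof}

\subsection{Resolution of lags}

\begin{lemma}\label{lags}
\begin{itemize}
\item[(a)] For $M\ge16B$ and $N\ge4B^2$ the lags (\ref{explicit}) have resolution $2N$.
\item[(b)] Let $a_i>\rho$. Suppose that no nonzero integer vector $(u_0,\dots,u_B)$ of Euclidean length less than $R$ satisfies $u_0+\sum_iu_ia_i=0$. Then the lags have resolution $L=2R/((1+\rho)B^2)$ at radius $\rho$. For $\rho=0$ it suffices to consider vectors with $u_0=0$.
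\item[(c)] The hypothesis of (b) fails for a fraction at most $C_BR^B/n$ of the lag vectors in $\{n+1,\dots,2n\}^B$, $n\ge\max(\rho,1)$, where $C_B$ depends only on $B$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\gamma_j=1/(MN^j)$, $j=1,\dots,B$. Modulo $1$, and with an error at most $N^{-2}$, the product $\gamma_ja_i$ equals $1/N$ if $j=i$ or $j=B$, and equals $0$ otherwise. The numbers
$$
\beta_s=\gamma_B-B\gamma_s\quad(s<B),\qquad\beta_B=B\sum_{j<B}\gamma_j-(B-1)\gamma_B
$$
have zero sum. For $s\ne i$ the product $\beta_sa_i$ equals $1/N$ modulo $1$, with an error at most $B^2/N^2$. Put $\alpha_s=2N\beta_s$. Then $\alpha_sa_i$ is within $2B^2/N\le1/2$ of $2$ modulo $2N$. Also $|\beta_s|\le2B/(MN)$, so that $|\alpha_sb|\le8B/M\le1/2$ for $|b|\le2$. This gives (\ref{res}).

(b) We use the transference theorem of \cite{Ban}: for a lattice of rank $d$, the length of its shortest nonzero vector times the covering radius of its dual is at most $d/2$. Let $v=(1,a_1,\dots,a_B)$. The integer vectors orthogonal to $v$ form a lattice of rank $B$, whose dual is the orthogonal projection of $\Z^{B+1}$ to $v^\perp$. Hence every point of $\R^{B+1}$ is within $B/(2R)$ of $\R v+\Z^{B+1}$.

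For $s=1,\dots,B$ let $\xi^s\in\R^{B+1}$ have zeroth coordinate $0$, $s$-th coordinate $-2(B-1)/L$, and all other coordinates $2/L$. These vectors have zero sum. For $s<B$ choose $\beta_s$ such that $\beta_sv$ is within $B/(2R)$ of $\xi^s+\Z^{B+1}$, and put $\beta_B=-\sum_{s<B}\beta_s$. Then every $\beta_sv$ is within $B^2/(2R)$ of $\xi^s+\Z^{B+1}$. For $s\ne i$ and $|b|\le\rho$ it follows that $\beta_s(a_i+b)$ is within $(1+\rho)B^2/(2R)=1/L$ of $2/L$ modulo $1$. Take $\alpha_s=L\beta_s$. If $\rho=0$, omit the zeroth coordinate throughout.

(c) In a relation violating the hypothesis, $u=(u_1,\dots,u_B)$ is nonzero, $j=\max_i|u_i|<R$, and $|\sum_iu_ia_i|<R$. For a given $u$ the last inequality holds for a fraction at most $(2R/j+1)/n\le3R/(jn)$ of the lag vectors. There are at most $2B(3j)^{B-1}$ vectors $u$ with a given $j$. Summation over $j<R$ completes the proof.
\end{proof}

\subsection{Retention of patterns for $K>m$}\label{retention}

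From now on we realize the losses in another way. Cut the positive time axis into cells $(jr,(j+1)r]$. For each line, declare each cell \emph{bad} with probability $q$, independently, and let an impulse be lost if it reaches the end of the line in a bad cell. By Cond3 a line brings at most one impulse per cell, so this again realizes Prop2.

Call slot $k\ge1$ \emph{faulty} if $W_{k-1}\cup W_k$ contains a Poisson impulse or meets a bad cell of some line. This has probability at most
$$
p=2\lambda\delta+K(2\delta/r+2)q.
$$
Since $\delta>r$, these events are independent for slots in one residue class modulo $3$. So (E2) holds with any prescribed $\varphi\le1$ as soon as $p\le\varphi^3$. This determines $\lambda_0$ and $q_0$ in Theorems~\ref{many}--\ref{sharp}.

\begin{proof}[Proof of Theorem~\ref{many}]
Let $E$ be the set of wrong slots $k\ge1$, and let $B=K$. We check (E1). Suppose that slot $k$ is not faulty, and that slots $k-a_i-1$ and $k-a_i$ are right for all $i$ except possibly one, $i_0$. Those of these slots which have nonpositive numbers are right by the loading. We must show that slot $k$ is right.

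Apart from the impulses of line $i_0$, the input in $(t_{k-1},k\delta]$ consists of exactly $(K-1)y_k$ impulses at the moment $t_k$. For $t\in W_k$ the interval $[t-\tau,t]$ lies in $(t_{k-1},k\delta]$, and line $i_0$ brings at most $\kappa<m$ impulses into it. If $y_k=0$, Cond2 therefore excludes any spike in $W_k$.

If $y_k=1$, the same reasoning excludes a spike in $W_k$ before $t_k$. At $t_k$ at least $K-1\ge m$ impulses arrive. By Cond4 there is a spike in $[t_k-r,t_k]\subset W_k$, and it must be at $t_k$. A later spike in $W_k$ would need $m$ impulses received after $t_k$ within a time $\tau$, all from line $i_0$, which is impossible. So slot $k$ is right.

Part (a) now follows from Lemma~\ref{main}. If the noise is switched off at time $k\delta$, then (E1) holds with $F$ replaced by $F\cap[1,k+1]$, and the second statement of Lemma~\ref{main} gives (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
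Take $\varepsilon=1/10$. For $k\le10^{L-1}$, the probability of a spike in $W_k$ is at least $0.8$ if $y\equiv1$ is loaded, and at most $0.2$ if $y\equiv0$ is loaded. Hence $T_f\ge(10^{L-1}-2)\delta$. For (a), use Lemma~\ref{lags}(a) with $M=16K$ and $N=\lfloor(n/M)^{1/(K-1)}\rfloor$. For (b), use Lemma~\ref{lags}(b),(c) with $R=(\eta n/C_K)^{1/K}$.
\end{proof}

\subsection{Delays without fine tuning}

Here we prove Theorem~\ref{untuned}. Faulty slots are defined as in Sec.~\ref{retention}, and lines $i$ and $B+i$ form the $i$-th pair. For each initial state, call slot $k\ge1$ wrong if the corresponding statement of the theorem fails for $W_k$. By Lemma~\ref{main} it suffices to check (E1). So suppose that slot $k$ is not faulty and that, for all $i$ except possibly $i_0$, none of the slots $k-a_i-2$, $k-a_i-1$, $k-a_i$ is wrong.

The first initial state is the one with no impulses at all. Let $t\in W_k$. Since $\tau+2r\le\delta$, an impulse brought into $[t-\tau,t]$ by pair $i$ was emitted in one of the three slots just listed. Thus only pair $i_0$ brings impulses into this interval, and it brings at most $2\kappa<m$ of them. By Cond2 there is no spike at $t$.

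The second initial state is prepared with $m$ simultaneous impulses at each multiple of $2r$ in $[-\Delta-2r,0]$. Each such volley causes a spike. Let $t\in W_k$. If $t\le2r$, then the spike at time $0$ lies in $[t-3r,t]$. Otherwise put $I=[t-2r,t]$ and take any $i\ne i_0$. The moment $t-\Delta_i$ lies in slot $k-a_i-1$ or $k-a_i$. Hence there is a spike in $[t-\Delta_i-3r,t-\Delta_i]$; if $t-\Delta_i\le0$, this holds by the preparation.

If this spike is not earlier than $t-\Delta_i-2r$, then its impulse in line $i$ arrives in $I$. Otherwise its impulse in line $B+i$ does. There are no losses in $I$, so the neuron receives there at least $B-1>(m-1)\lceil2r/\sigma\rceil$ impulses. Some subinterval of $I$ of length at most $\sigma$ contains $m$ of them. By Cond4 there is a spike in $[t-3r,t]$.\qed

\subsection{The exponent $1/2$ cannot be improved for $\lambda=0$}

Here we prove Theorem~\ref{sharp}. For $\lambda=0$ all impulses and spikes occur at the moments $t_k$. A spike at $t_k$ requires impulses from two lines, and hence spikes in slots $k-a_i$ for two indices $i$.

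(a) In the proof of Theorem~\ref{many} the slots $k-a_i-1$ are now irrelevant, so (E1) holds with $\rho=0$. By Lemma~\ref{lags}(b) with $R=\ell/\sqrt3$, the lags have resolution $L=2\ell/(9\sqrt3)\ge\ell/8$ at radius $0$. Apply Lemma~\ref{main} with $\varepsilon=1/4$.

(b) We construct an analogue of a closed line of errors on Toom's torus, which the majority rule never repairs. After renumbering the lines, a shortest relation takes the form
$$
u_1a_1+u_2a_2=u_3a_3,\qquad u_i\ge0,\qquad g=u_1+u_2\ge1.
$$
Choose integers $0=z_0<z_1<\dots<z_g=u_3a_3$ whose increments $d_j=z_j-z_{j-1}$ consist of $u_1$ copies of $a_1$ and $u_2$ copies of $a_2$. For $0\le\nu<a_3$ put
$$
Y_j=\nu+z_j+a_3\Z,\qquad Y=Y_1\cup\dots\cup Y_g,
$$
and notice that $Y_0=Y_g$. If $k\in Y_j$, then $k-a_3$ and $k-d_j$ both belong to $Y$, and they correspond to different lines. If these two slots are silent, then so is slot $k$.

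Given an integer $T\ge0$, mark, for each $j=1,\dots,g$, those $k\in Y_j$ for which $T<k\le T+\max(a_3,d_j)$. The marked slots lie in $(T,T+n]$, and their number is at most
$$
\sum_{j=1}^g(1+d_j/a_3)=g+u_3=\ell.
$$
With probability at least $q^{2\ell}$, the cells containing their midpoints are bad for both lines $1$ and $2$. In that case the marked slots are silent, and by induction so are all slots $k\in Y$ with $k>T$.

These events are independent for $T=0,n,2n,\dots$ The sets $Y$ for the $a_3\le n$ values of $\nu$ cover $\Z$. So the probability of any spike after slot $Jn$ is at most $n\exp(-Jq^{2\ell})$, which gives (b).

(c) Put $J=\lfloor\sqrt{3n}\rfloor$. The form $\sum_iu_ia_i$ takes at most $3Jn+1$ values on $\{0,\dots,J\}^3$, and $(J+1)^3>3Jn+1$. Two points give the same value, and their difference is a relation with $\sum_i|u_i|\le3J$.\qed

\section{Conclusions and Discussion}

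We have found how many feedback lines a neuron of the class defined in Sec.~\ref{neuron} needs in order to sustain its activity under weak noise. With at most $m$ lossy lines, the initial activity lasts for a logarithmic number of round trips at most. With $m+1$ lines and suitable delays it lasts for a time exponential in a power of the delay, and it can carry a whole spike pattern. No adaptation or other slow internal variable is involved, since the binding neuron has none.

This bears on the assumption of stationarity made in studies of ISI statistics with feedback. In the setting of Theorem~\ref{few}(b) the assumption is justified after a time of order $\Delta\ln\Delta$. In the setting of Theorem~\ref{many} the output depends on the initial state for a far longer time. A neuron with a few lines, usually treated as the simplest reverberating network, thus already shows a collective effect known from extended systems.

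The results have several limitations. The admissible noise levels given by our proof are independent of the delays but extremely small, and we have not tried to optimize them. The delays must be much longer than the refractory period, which fits long loops and artificial neurons better than anatomical autapses. The construction with the minimal number of lines uses exactly commensurate delays, and Theorem~\ref{untuned} removes this requirement only at the cost of more lines and of the condition $2\kappa<m$. Losses are essential in Theorem~\ref{few}: for $q=\lambda=0$ and $m$ equal delays, a single spike circulates forever.

Three questions remain open. For the LIF neuron with $K\le m$ we have proven the decay of activity, but not the bound on $T_f$, because Cond5 fails. The upper bound of Theorem~\ref{sharp} is proven only for $\lambda=0$. Finally, we do not know the best exponent for $K>3$.

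\end{document}
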